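\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Proof of Unconditionally Secure Computation on Large Distributed Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $k$ parties holds a database of $n$ entries, and that their network of private channels stays connected when any $t<k/2$ or fewer parties are removed. Wang, Rane, Ishwar, and Sun showed that empirical averages across the databases can be estimated from $m$ publicly sampled locations, with worst-case expected error $O(1/\sqrt m)$ and $O(m\log n)$ bits of communication. Privacy is perfect against any $t$ passively colluding parties; $k$, the finite alphabets, and the averaged functions are held fixed. We give a short, self-contained proof in which the parties only form sums and cyclically shift a table. It needs no circuits, polynomials, multiplication of secrets, or disjoint paths, and it covers fully and partially connected networks at once.
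\end{abstract}

\section{Introduction}

We revisit a problem in which $k$ parties hold sequences of length $n$, and party $i$ wants the average of a function $\phi_i$ over the $n$ tuples of corresponding entries. Wang, Rane, Ishwar, and Sun~\cite{WRIS} proved that, for fixed $k$, alphabets, and functions, the expected error and the number of bits sent per entry can vanish together as $n\to\infty$. Their protocols average over a public random sample. They are perfectly private against $t<k/2$ semi-honest parties when the minimum vertex cut of the network exceeds $t$.

The proof in~\cite{WRIS} estimates the joint type of the sequences, following Ahlswede and Zhang~\cite{AZ}. It then evaluates the estimate with the protocol of Ben-Or, Goldwasser, and Wigderson~\cite{BGW}, and passes to partially connected networks through Menger's theorem and secure message transmission~\cite{DDWY}. The first step can be replaced by a textbook variance calculation. The real work is the private evaluation of a nonlinear function, which is left to~\cite{BGW}. The simplest substitute for~\cite{BGW} that we know of is the protocol of Maurer~\cite{Maurer}. It avoids polynomials, but it still requires an arithmetic circuit, a subprotocol for multiplying secrets, and a channel between every two parties.

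The idea of our proof is that evaluating $\phi$ at $z$ amounts to shifting the table of $\phi$ by $z$ and reading the entry at $0$. A shift is linear in the table, however nonlinear $\phi$ may be, and it can be performed in installments. We split $z$ into random summands, one for each committee of $t+1$ parties. The table visits the committees in turn, always in additive shares, and each committee shifts it by its own summand. A coalition of size $t$ misses some committee entirely, which hides $z$. It also misses a member of every committee, which hides the table. Everything thus reduces to one elementary lemma on private sums, and we prove that lemma directly on the given network.

The ingredients have earlier sources. Giving each additive summand of a secret to a set of parties is the replicated sharing of Ito, Saito, and Nishizeki~\cite{ISN}, also used in~\cite{Maurer}. The closest antecedent of our protocol is the shuffle of Laur, Willemson, and Zhang~\cite{LWZ}, in which sets of parties take turns resharing and permuting an array. Shifted tables appear in the three-party protocol of~\cite{WRIS}, in the one-time truth tables of~\cite{IKMOP}, and in recent two-party protocols~\cite{ROTL,SafeStats}. The private sum is Chaum's dining cryptographers protocol~\cite{Chaum}; see also~\cite{GKC}. Our contribution is to combine these devices into a complete proof that relies on no outside result from cryptography.

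\section{Problem Formulation}
\label{sec:form}

Party $i\in\{1,\ldots,k\}$ holds a deterministic sequence $\mathbf{x}_i=(x_{i,1},\ldots,x_{i,n})$ over a finite alphabet $\mathcal{X}_i$, where $n\ge2$. Write $\mathbf{x}$ for the collection of all $k$ sequences, and put
\[
G:=\mathcal{X}_1\times\cdots\times\mathcal{X}_k,\qquad z_l:=(x_{1,l},\ldots,x_{k,l})\in G.
\]
Party $i$ is to produce an estimate $\hat F_i$ of a \emph{normalized sum-type function}
\[
f_i(\mathbf{x})=\frac1n\sum_{l=1}^n\phi_i(z_l),\qquad \phi_i:G\to\mathbb{Q}.
\]
The network is a graph on the parties, whose edges are private, error-free, two-way channels. The parties follow the protocol and may use independent, discrete local randomness. The \emph{view} $V_T$ of a coalition $T$ consists of its members' randomness and the messages they send or receive. A subscript $T$ always denotes restriction to the members of $T$.

\emph{Accuracy:} The distortion of party $i$ is
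\[
e_i:=\max_{\mathbf{x}}E\big|\hat F_i-f_i(\mathbf{x})\big|.
\]

\emph{Privacy:} As in \cite[Sec.~VI]{WRIS}, the set $L$ of sampled locations counts as part of the output, so party $i$ outputs $Y_i=(L,\hat F_i)$. A protocol is \emph{unconditionally private} against $T$ if there is a conditional distribution $Q_T$ such that, for every $\mathbf{x}$,
\begin{equation}\label{eq:priv}
\Pr[V_T=v\mid Y_1,\ldots,Y_k]=Q_T(v\mid \mathbf{x}_T,Y_T).
\end{equation}
Section~\ref{sec:loc} shows that the convention on $L$ cannot in general be dropped.

\emph{Communication Cost:} The rate $R$ is the worst-case total number of bits sent, divided by $n$. As in~\cite{WRIS}, constants in $O(\cdot)$ may depend on $k$, the alphabets, and the $\phi_i$, but not on $m$ or $n$.

\section{Main Results}

The following are Theorem~1, Corollary~1, and Theorem~2 of~\cite{WRIS}. Let $\|\phi_i\|_2^2:=\sum_{g\in G}\phi_i(g)^2$.

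\begin{thm}\label{thm:main}
Let $1\le m\le n$ and let $f_1,\ldots,f_k$ be normalized sum-type functions. On a fully connected network there is a protocol, with public sampling locations, that is unconditionally private against every coalition of fewer than $k/2$ parties and satisfies
\begin{equation}\label{eq:bounds}
e_i\le\frac{\|\phi_i\|_2}{\sqrt m}\quad(1\le i\le k),\qquad R=\frac{O(m\log n)}{n}.
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{cor}
In the setting of Theorem~\ref{thm:main}, the rate and all the distortions can be made to tend to zero together as $n\to\infty$.
\end{cor}

\begin{IEEEproof}
Take $m=\lceil\sqrt n\,\rceil$.
\end{IEEEproof}

\begin{thm}\label{thm:net}
Let $t<k/2$, and suppose that the network stays connected after the removal of any set of at most $t$ parties. For all $m$ and $f_1,\ldots,f_k$ as above, there is a protocol on this network, with public sampling locations, that satisfies~\eqref{eq:bounds} and is unconditionally private against every coalition of at most $t$ parties.
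\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Theorem~\ref{thm:main} is the case of Theorem~\ref{thm:net} in which the graph is complete and $t=\lfloor(k-1)/2\rfloor$. We therefore assume the hypotheses of Theorem~\ref{thm:net} in the next two sections, where $T$ is any coalition with $|T|\le t$.

\section{Function Estimation}

We use the same estimate as~\cite{WRIS}. For a uniformly random $m$-element subset $L$ of $\{1,\ldots,n\}$, let
\begin{equation}\label{eq:est}
\hat F_i:=\frac1m\sum_{l\in L}\phi_i(z_l).
\end{equation}

\begin{lem}\label{lem:sample}
Let $\Delta_i:=\max\phi_i-\min\phi_i$. For every $\mathbf{x}$,
\[
E\big|\hat F_i-f_i(\mathbf{x})\big|\le\frac{\Delta_i}{2\sqrt m}\le\frac{\|\phi_i\|_2}{\sqrt{2m}}.
\]
\end{lem}

\begin{IEEEproof}
See Appendix~\ref{app:sample}.
\end{IEEEproof}

\section{Protocols}

\subsection{Summing and Dealing}

Let $A$ be a finite abelian group. The parties \emph{hold} $a\in A$ if each party $j$ has a \emph{share} $a_j\in A$ and $a=\sum_j a_j$. The shares need not be random. We use two operations on a held element.

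\emph{Summing to a party $p$.} On each edge, the lower-numbered endpoint sends the other a fresh uniform element of $A$, called a pad. Each party $j$ adds to $a_j$ the pads it received and subtracts those it sent, obtaining $b_j$. Each $j\ne p$ forwards $b_j$ to $p$, in the clear, along a fixed path. The pads cancel, so $p$ learns $\sum_j b_j=a$. Fewer than $2k^2$ elements of $A$ are transmitted.

\begin{lem}\label{lem:sum}
The distribution of the view of $T$ in a sum depends only on the shares of $T$ and, if $p\in T$, on $a$.
\end{lem}

\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

\emph{Dealing to sets of parties $J_1,\ldots,J_d$.} Each party $j$ chooses \emph{pieces} $(a_{j,1},\ldots,a_{j,d})$ uniformly among the $d$-tuples with sum $a_j$. For each $s$, the parties sum the pieces $a_{1,s},\ldots,a_{k,s}$ to each member of $J_s$. The members of $J_s$ thus learn a common total, and the $d$ totals add up to $a$.

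\begin{lem}\label{lem:deal}
If some $J_s$ is disjoint from $T$, then the distribution of the view of $T$ in a deal depends only on the shares of $T$.
\end{lem}

\begin{IEEEproof}
See Appendix~\ref{app:deal}.
\end{IEEEproof}

\subsection{The Table-Shifting Protocol}
\label{sec:prot}

Identify each $\mathcal{X}_i$ with a cyclic group, so that $G$ is an abelian group. Let $D$ be a positive common denominator of the values of the $\phi_i$, and put
\[
B:=\max_{i,g}|D\phi_i(g)|,\qquad q:=2mB+1.
\]
A \emph{table} is a map $G\to\mathbb{Z}_q^k$. Tables form a group under pointwise addition. Let $\Phi$ be the table $(D\phi_1,\ldots,D\phi_k)\bmod q$. List all sets of $t+1$ parties as $C_1,\ldots,C_N$, and call them \emph{committees}.

Steps 2 and 3 below are run once for each $l\in L$.

\begin{enumerate}
\item \emph{Sampling.} Party 1 draws $L$ and sends it to everyone along a spanning tree.

\item \emph{Sharing.} The parties already hold $z_l$: the share of party $j$ has $x_{j,l}$ in coordinate $j$ and zeros elsewhere. They deal it to $C_1,\ldots,C_N$. The members of $C_s$ learn $r_s\in G$, where $r_1+\cdots+r_N=z_l$.

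\item \emph{Computation.} The parties begin by holding $\Phi$, with party 1 taking $\Phi$ as its share and the others taking zero. For $s=1,\ldots,N$, they deal the table they hold to the $t+1$ singleton subsets of $C_s$. A member of $C_s$ who is dealt $U$ takes $g\mapsto U(g+r_s)$ as its new share, and the nonmembers take zero. Let $U_{l,j}$ be the final share of party $j$.

\item \emph{Revelation.} Each party $j$ computes $\sum_{l\in L}U_{l,j}(0)\in\mathbb{Z}_q^k$. For each $i$, the parties sum the $i$th coordinates of these vectors to party $i$. That party reads the result as an integer in $[-mB,mB]$ and divides it by $mD$.
\end{enumerate}

For example, when $k=3$ and $t=1$, the table visits the pairs $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. Each party knows two of the three shifts, and is dealt only one of the two shares at any visit.

\subsection{Comparison of Protocols}

Table~\ref{tab:comp} lists what each approach must construct and analyze. The price of the shorter proof is a larger constant in the rate. Ours contains the factor $N=\binom{k}{t+1}$, which can be exponential in $k$. The protocols of~\cite{WRIS} have no such factor and are preferable for large $k$.

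\begin{table*}[t]
\centering
\caption{Components of three proofs of Theorems~\ref{thm:main} and~\ref{thm:net}}
\label{tab:comp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
 & \cite{WRIS}, using \cite{BGW} & Sampling, then \cite{Maurer} & This paper\\ \hline\hline
Form of $\phi_i$ & circuit over a finite field & arithmetic circuit & its table of values\\ \hline
Sharing & polynomial & replicated additive & replicated and plain additive\\ \hline
Nonlinear step & multiplication, degree reduction & multiplication, resharing & shift, resharing\\ \hline
Partial networks & Menger's theorem and \cite{DDWY} & separate simulation of channels & no further argument\\ \hline
\end{tabular}
\end{table*}

\section{Privacy of the Sampling Locations}
\label{sec:loc}

Our outputs $(L,\hat F_i)$ are exactly those of~\cite{WRIS}, so they reveal neither more nor less. However, the privacy condition in \cite[Sec.~II]{WRIS} is first written for the numerical estimates alone, and $L$ is adjoined only in Section~VI of that paper. The next proposition examines the first reading. It is not used in the proofs of the theorems. Let $h$ denote the binary entropy function.

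\begin{prop}\label{prop:loc}
Suppose that $Y_i$ in~\eqref{eq:priv} is taken to be the numerical estimate alone.
\begin{enumerate}
\item[(a)] If no $\phi_i$ is identically zero, then Theorems~\ref{thm:main} and~\ref{thm:net} remain true.
\item[(b)] Let $k=3$, $\mathcal{X}_1=\mathcal{X}_2=\{0,1\}$, and $|\mathcal{X}_3|=1$. Let $\phi_1=\phi_2=0$, and let $\phi_3$ be the indicator that the first two symbols differ. Any protocol that is private against $\{1\}$, with $e_1=0$ and $e_3\le\epsilon<1/4$, has $R\ge1-h(2\epsilon)$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
See Appendix~\ref{app:loc}.
\end{IEEEproof}

Part (a) is a formal device that does not conceal $L$. It writes $L$ into the low-order digits of the estimate, a kind of leakage discussed in~\cite{FIMNSW}. In part (b), the bounds~\eqref{eq:bounds} with $m=50$ would give $e_1=0$, $e_3\le1/5$, and $R\to0$, which is impossible. The convention on $L$ adopted in~\cite{WRIS} and here therefore cannot be dropped from Theorem~\ref{thm:main}.

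\section{Concluding Remarks}

We have proved the theorems of~\cite{WRIS} from a variance calculation and one privacy lemma for sums. Each hypothesis has a single role. Sampling controls the error and the number of operations, connectivity makes sums private, and the honest majority supplies a committee disjoint from the coalition.

\appendices

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:net}}
\label{app:main}

We analyze the protocol of Section~\ref{sec:prot}.

\emph{Accuracy.} Dealing preserves the element held, and shifting every share shifts their sum. After round $s$ of Step 3, the parties therefore hold $g\mapsto\Phi(g+r_1+\cdots+r_s)$. In particular, $\sum_jU_{l,j}(0)=\Phi(z_l)$. Party $i$ thus receives $D\sum_{l\in L}\phi_i(z_l)$ modulo $q$. This integer lies in $[-mB,mB]$, so the party obtains exactly~\eqref{eq:est}, and Lemma~\ref{lem:sample} bounds the error.

\emph{Communication.} Step 1 sends $(k-1)m\lceil\log_2 n\rceil$ bits. The other steps consist of $2(t+1)Nm+k=O(m)$ sums. Each sends fewer than $2k^2$ group elements, and each element takes $O(\log n)$ bits because $q\le2nB+1$.

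\emph{Privacy.} Some committee is disjoint from $T$, since $k-t\ge t+1$. Every committee has a member outside $T$, since $|T|<t+1$. Hence Lemma~\ref{lem:deal} applies to every deal in Steps 2 and 3.

Fix $\mathbf{x}$ and condition on $L$, which fixes all the outputs. Let $W_1,W_2,\ldots$ be the views of $T$ in the successive operations, namely the deals of Steps 2 and 3 and the sums of Step 4. Operation $c$ uses fresh randomness. By Lemmas~\ref{lem:sum} and~\ref{lem:deal}, the distribution of $W_c$ given the entire earlier execution depends only on $\hat F_T$ and on the shares with which $T$ enters the operation. Those shares are computed from $\mathbf{x}_T$, $L$, and $W_1,\ldots,W_{c-1}$. By the chain rule, the distribution of $(W_1,W_2,\ldots)$ given $L$ depends only on $(\mathbf{x}_T,L,\hat F_T)$.

The view $V_T$ consists of $L$ and the $W_c$. For fixed $\mathbf{x}$, conditioning on $L$ is the same as conditioning on $Y_1,\ldots,Y_k$. This proves~\eqref{eq:priv}.

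\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}

Put $y_l:=\phi_i(z_l)-f_i(\mathbf{x})$. Since $\sum_ly_l=0$, we have $\sum_{l\ne l'}y_ly_{l'}=-\sum_ly_l^2\le0$. Each location lies in $L$ with probability $m/n$, and all pairs of locations are equally likely to lie in $L$. Therefore
\[
E\Big(\sum_{l\in L}y_l\Big)^2\le\frac mn\sum_{l=1}^ny_l^2\le\frac{m\Delta_i^2}{4},
\]
because a variable confined to an interval of length $\Delta_i$ has variance at most $\Delta_i^2/4$. Dividing by $m^2$ and applying Jensen's inequality gives the first bound. The second follows from $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$, which gives $\Delta_i^2\le2\|\phi_i\|_2^2$.

\section{Proof of Lemma~\ref{lem:sum}}
\label{app:sum}

The coalition sees at most the pads on edges that meet $T$ and the values $b_j$ for $j\ne p$. Condition on these pads. They are uniform whatever the shares are, and together with the shares of $T$ they determine $b_j$ for $j\in T$.

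The set $H$ of the other parties is connected. Pads along a path in $H$ can move any amount from one end of the path to the other. So the map taking the pads inside $H$ to their contribution to $(b_j)_{j\in H}$ is a homomorphism onto the group of vectors with sum zero. A homomorphism carries the uniform distribution to the uniform distribution on its image. Hence $(b_j)_{j\in H}$ is uniform among the vectors with sum $a-\sum_{j\in T}b_j$.

This proves the lemma when $p\in T$. When $p\in H$, the coordinate $b_p$ is never sent, and the other coordinates are independent and uniform whatever $a$ is.

\section{Proof of Lemma~\ref{lem:deal}}
\label{app:deal}

Say that $J_1$ is disjoint from $T$. The pieces $a_{j,s}$ with $s\ge2$ are independent and uniform whatever the shares are. Together with the shares of $T$, they determine all the pieces of $T$ and all the totals delivered to members of $T$. Given the pieces, the sums use independent pads. By Lemma~\ref{lem:sum}, the joint distribution of the views of $T$ in these sums depends only on the quantities just determined. Averaging over the pieces with $s\ge2$ proves the lemma.

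\section{Proof of Proposition~\ref{prop:loc}}
\label{app:loc}

(a) Number the possible sets $L$ by $\nu(L)\in\{0,\ldots,\binom nm-1\}$. Let party $i$ output $\hat F_i+\eta\,\nu(L)$, where $\eta>0$ is a rational number with
\[
\eta\binom nm<\min\Big\{\frac1{mD},\ \Big(1-\frac1{\sqrt2}\Big)\min_i\frac{\|\phi_i\|_2}{\sqrt m}\Big\}.
\]
Since $\hat F_i$ is a multiple of $1/(mD)$, the new output determines $(L,\hat F_i)$ and is determined by it. So~\eqref{eq:priv} is preserved. The error bound in~\eqref{eq:bounds} follows from Lemma~\ref{lem:sample}, and no extra bits are sent.

(b) We use a standard fooling-set argument~\cite{KN}. Since $e_1=0$, the estimate $\hat F_1$ is constant. Privacy then makes $V_1$ independent of $\hat F_3$ on every input.

Regard the randomness of all parties as drawn at the outset, and fix a value of it with positive probability. Suppose that, with this value, the inputs $(\mathbf{x}_1,\mathbf{x}_2)=(\mathbf{u},\mathbf{u})$ and $(\mathbf{u}',\mathbf{u}')$ produce the same transcript. Party 1 then has the same view $v$ in both runs. As long as its view follows $v$, it sends the same messages whether it holds $\mathbf{u}$ or $\mathbf{u}'$. Consequently the same nonempty set of values of the randomness gives $V_1=v$ on input $(\mathbf{u},\mathbf{u})$ and on input $(\mathbf{u}',\mathbf{u})$, and on this set party 3 cannot tell the two inputs apart.

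By independence, $\hat F_3$ has the same unconditional distribution on these two inputs. Their values of $f_3$ thus differ by at most $2\epsilon$, so $\mathbf{u}$ and $\mathbf{u}'$ differ in at most $2\epsilon n$ places. A Hamming ball of that radius has at most $2^{nh(2\epsilon)}$ points. The $2^n$ inputs $(\mathbf{u},\mathbf{u})$ therefore produce at least $2^{n(1-h(2\epsilon))}$ transcripts, while a protocol of rate $R$ has at most $2^{nR}$.

\end{document}
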